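\documentclass[reqno]{amsproc}
\usepackage{amssymb,amsmath,geometry,tikz}
\usetikzlibrary{arrows}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pa}[1]{\mathrm{pa}(#1)}
\newcommand{\pst}[1]{\mathrm{pst}(#1)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title[Beyond Tsirelson's theorem]{Beyond Tsirelson's theorem:\\ Commutation and locality on arbitrary causal structure}
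\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fritz defined quantum correlations on a directed acyclic graph by placing a Hilbert space, of any dimension, on each edge. Other approaches to quantum causality only ask that certain operators commute. We prove that finite-dimensional algebras commuting according to an arbitrary graph can be encoded, to any accuracy, so that the commuting pairs act on disjoint subsystems. It follows that, on graphs with a common source, hidden quantum Bayesian networks give the quantum correlations up to closure. Without a common source this fails.

For the smallest cycle with commuting pairs, the square, the problem is non-local quantum computation, and zero error has recently been shown to be impossible in finite dimension. We prove that separable Hilbert spaces allow zero error: every finite-dimensional bipartite channel can be implemented exactly with one shared state vector and one simultaneous round of communication.
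\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{intro}

There are two ways of saying that quantum operations are independent: they commute, or they act on different tensor factors. In finite dimension, the two give the same correlations in a Bell scenario. This is Tsirelson's theorem~\cite{SW,RW}, and it is false in infinite dimension~\cite{JNVWY}. Its proof uses that \textit{all} pairs of parties commute. On a general causal structure, only some pairs do.

Fritz~\cite{Fritz} and Henson, Lal and Pusey~\cite{HLP} defined quantum correlations on general causal structures in terms of tensor factors, one for each edge. Fritz also proved that classical hidden variables may equally well be placed on the nodes, giving a hidden Bayesian network, and asked whether this has a quantum analogue~\cite[Sec.~7]{Fritz}. The notion of quantum Bayesian network that has since developed from the work of Leifer and Spekkens~\cite{LS,ABHLS,BLO} is based on commutation. So the question asks for a Tsirelson theorem with partial commutation.

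Several cases of such a theorem are known. Commuting operators that overlap on one tensor factor can be separated~\cite{BV}. Lorenz and Barrett~\cite{LB} found exact decompositions for unitaries with certain causal structures; see~\cite{vdL} for the general question. If no pair is required to commute, the code of Hayden and May~\cite{HM} applies. The case of two commuting pairs is non-local quantum computation~\cite{Vaidman,Buhrman,BK}, whose methods also remove intermediate events from circuits that are already given by tensor factors~\cite{Dolev,Ding}. Finally, it is easy to find \textit{some} operators with a prescribed commutation graph by choosing their supports~\cite[Sec.~4.3.2]{MBP}. The difficulty is to reproduce \textit{given} operators.

This paper has three aims:
\begin{enumerate}
\item We prove Tsirelson's theorem for every commutation graph, with arbitrarily small error. A single encoding serves for all operations, applied in any order.
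\item We deduce that commutation and tensor factors give the same correlations, up to closure, on causal structures with a common source. This answers Fritz's question positively for these graphs. For general graphs the answer is negative.
\item We show that infinite-dimensional edges, which Fritz deliberately allowed~\cite[Sec.~6]{Fritz}, can remove the error altogether. Folkertsma, Grinko, Muuss and Speelman~\cite{FGMS} proved that almost every two-qubit unitary has no exact non-local implementation with finite-dimensional resources. We prove that every bipartite unitary has one with separable Hilbert spaces. The earlier exact schemes~\cite{Vaidman,CCJP} start from infinitely many Bell pairs. Such a resource is not a state on a tensor product of Hilbert spaces, and so it is not available in Fritz's formalism.
\end{enumerate}

\subsection*{Summary and statement of results.}

Section~\ref{secwhat} defines commutation structures and states Theorem~\ref{main}: each of them can be localized on the edges of its graph, up to any $\eps>0$. The proof is in Section~\ref{secproof}. Section~\ref{seccorr} applies this to correlations. Theorem~\ref{commthm} treats models in which causally unrelated operations commute, Theorem~\ref{hbnthm} treats hidden quantum Bayesian networks, and Proposition~\ref{counter} shows that the common source cannot simply be dropped. Section~\ref{secexact} proves Theorem~\ref{exact} on exact implementation, and can be read independently. Two limiting arguments are deferred to Appendix~\ref{app}.

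\subsection*{Terminology and Notation.}

As in~\cite{Fritz}, $G=(V,E)$ is a finite directed acyclic graph, $\pa{v}$ is the set of parents of a node $v$, and $\pst{v}$ is its causal past, including $v$. Each node has an outcome $o[v]$ in a finite set. A \textbf{quantum correlation} is a distribution $P(o[V])$ obtained by labelling each edge with a Hilbert space and each node with an instrument from its incoming to its outgoing spaces. Systems can be relayed along directed paths. We write $\B(\H)$ for the bounded operators on $\H$. Norms of operators are operator norms, and identity factors are often omitted.

\subsection*{Disclaimer.}

Our constructions use very large dimensions, and we make no claim of efficiency. Zero error is proved only in the bipartite setting of Section~\ref{secexact}. We do not know whether infinite dimension gives it for every commutation graph. We also do not know whether additional intermediate events can always replace the common source in Theorem~\ref{hbnthm}.

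\section{What is a commutation structure?}
\label{secwhat}

Suppose that finitely many agents operate on one quantum system. We join two agents by an edge if their operations are allowed not to commute. This gives a finite simple undirected graph $\Gamma$ with vertex set $I$, and we write $N(i)$ for the set of neighbours of $i$. We assume that $\Gamma$ has no isolated vertices.

\begin{defn}
A \textbf{commutation structure} on $\Gamma$ consists of a finite-dimensional Hilbert space $\H$ and unital $*$-subalgebras $\A_i\subseteq\B(\H)$ for $i\in I$, such that $\A_i$ and $\A_j$ commute whenever $i\neq j$ are not adjacent.
\end{defn}

The evident way to obtain one is to put a system on each edge and to let each agent act on the adjacent systems.

\begin{defn}
An \textbf{$\eps$-localization} of a commutation structure consists of Hilbert spaces $\K_e$ for the edges $e$ of $\Gamma$, an isometry $W:\H\to\bigotimes_e\K_e$, and unital $*$-homomorphisms $\pi_i:\A_i\to\B\big(\bigotimes_{e\ni i}\K_e\big)$, such that
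\[
\|\pi_i(a)W-Wa\|\leq\eps\|a\|\qquad\text{for all } i\in I,\ a\in\A_i .
\]
\end{defn}

If arbitrary algebras $\A_i$ admit such data for every $\eps$, then non-adjacent ones commute, since their images under the $\pi_i$ do. Our first main result is the converse.

\begin{thm}
\label{main}
For every $\eps>0$, every commutation structure has an $\eps$-localization with finite-dimensional spaces $\K_e$.
\end{thm}

\begin{rem}
\label{use}
Consider a finite, possibly adaptive, sequence of instruments. Each is performed by some agent $i$ on $\H$ and on finite-dimensional private systems, and has Kraus operators that are matrices with entries in $\A_i$. Applying $\pi_i$ to the entries preserves the completeness relations. Hence it gives instruments acting only on the edges at $i$ and on the private systems. If the initial state is encoded by $W$, the triangle inequality shows that all outcome probabilities converge to the original ones as $\eps\to0$.
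\end{rem}

For example, any finite family of projective measurements in finite dimension can be simulated, to any accuracy, so that every two commuting measurements act on disjoint sets of particles.

\section{From commutation to locality}
\label{secproof}

Theorem~\ref{main} is a quantum counterpart of Zielonka's theorem on asynchronous automata~\cite{Zielonka}, although the proof is different. We borrow two devices. One is to encode a state relative to a random reference frame, so that a unitary is applied by changing the frame~\cite{HNPS}. The other is to record a word together with all words obtained by deleting some of the generators, as in the retractable groups of~\cite{ABO}.

The idea is to keep one frame $q_R$ for each set of agents $R$, describing what would have happened if only the agents in $R$ had acted. The increments between these frames can be updated locally. They are continuous variables, so that no normalizable state contains exact copies of them, and we have to add noise. This does little harm because each update only reads increments belonging to strictly smaller sets.

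\subsection*{Frames and increments.}

Let $n=|I|$ and fix a linear order on $I$. Let $G_i$ be the unitary group of $\A_i$. For $R\subseteq I$, let $Q_R$ be the closed subgroup of the unitary group of $\H$ generated by the $G_i$ with $i\in R$. Thus $Q_\emptyset=\{1\}$. Equip $Q=\prod_{R\subseteq I}Q_R$ with its Haar probability measure. This measure is preserved by the action of $g\in G_i$ given by
\[
(g\cdot q)_R=\begin{cases} g\,q_R & \text{if } i\in R,\\ q_R&\text{if } i\notin R.\end{cases}
\]
For $i\in R$, define the \textbf{increment}
\[
x_i^R(q)=q_{R\setminus\{i\}}^{-1}\,q_R\ \in Q_R .
\]
If $S\subseteq R$ and $R\setminus S=\{j_1<\dots<j_k\}$, then telescoping gives
\begin{equation}
\label{tele}
q_S^{-1}q_R=x_{j_1}^{S\cup\{j_1\}}\,x_{j_2}^{S\cup\{j_1,j_2\}}\cdots x_{j_k}^{R}.
\end{equation}

\begin{lem}
\label{update}
Let $g\in G_i$.
\begin{enumerate}
\item If $j\neq i$, then $x_j^R(g\cdot q)=x_j^R(q)$ for all $R\ni j$.
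\item For each $R\ni i$ there is a fixed product $h=h_i^R(q)$ of fewer than $n$ increments $x_j^T(q)$, with $j\in N(i)$ and $T\subseteq R\setminus\{i\}$, such that
\[
x_i^R(g\cdot q)=h^{-1}gh\;x_i^R(q).
\]
\end{enumerate}
\end{lem}

\begin{proof}
In (a), the frames $q_{R\setminus\{j\}}$ and $q_R$ are either both multiplied by $g$ or both unchanged. For (b), put $S=R\setminus(N(i)\cup\{i\})$ and $h=q_S^{-1}q_{R\setminus\{i\}}$. By~\eqref{tele}, this is a product of the required kind. No agent in $S$ is equal or adjacent to $i$, so $q_S$ commutes with $g$. Therefore
\[
h^{-1}gh\;x_i^R(q)=q_{R\setminus\{i\}}^{-1}\,g\,q_{R\setminus\{i\}}\;x_i^R(q)=q_{R\setminus\{i\}}^{-1}\,g\,q_R . \qedhere
\]
\end{proof}

\subsection*{Noisy copies.}

Each edge will store a copy of every increment of each of its two endpoints. So let
\[
Y_e=\prod_{i\in e}\ \prod_{R\ni i}Q_R,\qquad Y=\prod_e Y_e ,
\]
with Haar probability measures and coordinates $y_{e,i}^R$. Let $\hat h=\hat h_i^R(y)\in Q_R$ be the product $h_i^R$ with each $x_j^T$ replaced by its copy $y^T_{\{i,j\},j}$. For $g\in G_i$, define $\tau_i(g):Y\to Y$ by
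\[
y_{e,i}^R\ \longmapsto\ \hat h^{-1}g\hat h\;y_{e,i}^R\qquad(e\ni i,\ R\ni i),
\]
leaving all other coordinates fixed. The elements $\hat h$ depend only on coordinates that are left fixed. Hence $\tau_i$ is a continuous measure-preserving action of $G_i$ on all of $Y$. It reads and changes only the factors $Y_e$ with $e\ni i$.

Given radii $0=r_0<r_1\leq\dots\leq r_n$, let $B_R=\{u\in Q_R:\|u-1\|<r_{|R|}\}$ for $R\neq\emptyset$. This set has positive measure. Let $p_q$ be the probability density on $Y$ for which the coordinates are independent and $y_{e,i}^R$ is uniform on $x_i^R(q)B_R$.

\begin{lem}
\label{noise}
For every $\delta>0$, the radii can be chosen with $r_n=\delta$ so that
\[
\big\|p_q\circ\tau_i(g)^{-1}-p_{g\cdot q}\big\|_{L^1}\leq\delta\qquad\text{for all } i\in I,\ g\in G_i,\ q\in Q.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{update}(a), the coordinates $y_{e,j}^T$ with $j\neq i$ have the same joint distribution under both densities. Condition on them. Under either density the remaining coordinates $y_{e,i}^R$ are then independent. They are uniform on $zB_R$ and on $z'B_R$ respectively, where
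\[
z=\hat h^{-1}g\hat h\;x_i^R(q),\qquad z'=h^{-1}gh\;x_i^R(q).
\]
The factors of $\hat h$ belong to sets of size less than $|R|$. Hence $\|\hat h-h\|\leq nr_{|R|-1}$, and
\begin{equation}
\label{zz}
\|z^{-1}z'-1\|=\|z-z'\|\leq 2n\,r_{|R|-1}.
\end{equation}
For $|R|=1$ we have $z=z'$.

Let $m$ be the number of coordinates of $Y$, and choose the radii from the top down. Suppose that $r_k$ is fixed, with $k\geq2$. Translation is continuous in $L^1(Q_R)$. So we can take $0<r_{k-1}\leq r_k$ so small that, for every $R$ of size $k$, the bound~\eqref{zz} puts the uniform densities on $zB_R$ and $z'B_R$ within $\delta/m$ of each other. The $L^1$ distance between product densities is at most the sum of the distances between their factors, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $p=\int_Qp_q\,dq$. Lemma~\ref{noise} and the invariance of Haar measure give $\|p\circ\tau_i(g)^{-1}-p\|_{L^1}\leq\delta$, and hence
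\begin{equation}
\label{sqrt}
\big\|\sqrt p\circ\tau_i(g)^{-1}-\sqrt p\,\big\|_{L^2}\leq\sqrt\delta .
\end{equation}

Let $F(y)$ be the product~\eqref{tele} for $S=\emptyset$ and $R=I$, with each increment replaced by one fixed copy of it. If $p(y)>0$, then $p_q(y)>0$ for some $q$, and so $\|F(y)-q_I\|\leq n\delta$. By~\eqref{zz}, each coordinate of $\tau_i(g)y$ is within $(2n+1)\delta$ of the corresponding increment of $g\cdot q$. Since $(g\cdot q)_I=gq_I$, we obtain
\begin{equation}
\label{equiv}
\|F(\tau_i(g)y)-gF(y)\|\leq 2n(n+1)\delta\qquad\text{whenever } p(y)>0 .
\end{equation}

Define an isometry $W:\H\to L^2(Y)\otimes\H$ and unitary representations $U_i$ of $G_i$ by
\[
(W\psi)(y)=\sqrt{p(y)}\,F(y)^{-1}\psi,\qquad U_i(g)\phi=\phi\circ\tau_i(g)^{-1}.
\]
Take $\K_e=L^2(Y_e)$, and absorb the factor $\H$, on which nobody acts, into any one $\K_e$. Then $U_i$ acts only on the edges at $i$. Writing $y'=\tau_i(g^{-1})y$, we have
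\[
(U_i(g)W\psi-Wg\psi)(y)=\big(\sqrt{p(y')}-\sqrt{p(y)}\big)F(y')^{-1}\psi+\sqrt{p(y)}\,\big(F(y')^{-1}-F(y)^{-1}g\big)\psi .
\]
By~\eqref{sqrt} and~\eqref{equiv},
\[
\|U_i(g)W-Wg\|\leq\sqrt\delta+2n(n+1)\delta\qquad\text{for all } i\in I,\ g\in G_i.
\]
This is arbitrarily small. Lemma~\ref{finite} converts these group representations into $*$-homomorphisms on finite-dimensional spaces, which completes the proof.
\end{proof}

\section{Quantum correlations as hidden Bayesian networks}
\label{seccorr}

\subsection*{Commuting operations.}

We begin with the most direct analogue of Tsirelson's theorem. As in field theory, all events operate on one system, and the causal structure enters only through commutation.

\begin{defn}
A \textbf{commuting model} on $G$ with source $s\in V$ consists of a unit vector $\psi$ in a finite-dimensional Hilbert space $\H$ and an instrument on $\H$ at each node $v$, which may depend on the outcomes in $\pst{v}\setminus\{v\}$. We require:
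\begin{enumerate}
\item The Kraus operators at $v$ are scalars unless $s\in\pst{v}$.
\item If neither of $v$ and $w$ is in the causal past of the other, then all Kraus operators at $v$ commute with all those at $w$ and with their adjoints.
\end{enumerate}
Its distribution is obtained by applying the instruments in any order compatible with $G$.
\end{defn}

\begin{thm}
\label{commthm}
The distribution of a commuting model is a limit of quantum correlations on $G$.
\end{thm}

\begin{proof}
Let $I=\{v:s\in\pst{v}\}$. The case $I=\{s\}$ is trivial. Otherwise, join two nodes of $I$ if one is in the causal past of the other, and let $\A_v$ be generated by all Kraus operators at $v$. Take an $\eps$-localization of this commutation structure. The node $s$ prepares $W\psi$. For each edge $\{u,v\}$ with $u\in\pst{v}$, the system $\K_{\{u,v\}}$ is relayed from $s$ to $u$, and after $u$ has acted, from $u$ to $v$. Outcomes are copied along all edges of $G$. Every node now holds the systems that it needs, and Remark~\ref{use} applies.
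\end{proof}

\subsection*{Systems on the nodes.}

The following is the quantum causal model of~\cite{ABHLS,BLO}, written in the Heisenberg picture, with one instrument fixed at each node.

\begin{defn}
A \textbf{hidden quantum Bayesian network} on $G$ assigns to each node $v$ finite-dimensional Hilbert spaces $\H_v^{\mathrm{in}}$ and $\H_v^{\mathrm{out}}$, an instrument $\mathcal I_v$ from the first to the second, and a unital completely positive map
\[
\Phi_v:\B(\H_v^{\mathrm{in}})\longrightarrow\B\Big(\bigotimes_{u\in\pa{v}}\H_u^{\mathrm{out}}\Big).
\]
The ranges of $\Phi_v$ and $\Phi_w$ must commute for $v\neq w$. Its distribution is
\begin{equation}
\label{born}
P(o[V])=\sum_{(i_v),(j_v)}\tr\Big[\bigotimes_{v}\mathcal I_v^{o[v]}\big(\kb{i_v}{j_v}\big)\ \prod_v\Phi_v\big(\kb{j_v}{i_v}\big)\Big],
\end{equation}
where $i_v$ and $j_v$ run over an orthonormal basis of $\H_v^{\mathrm{in}}$.
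\end{defn}

Here all children of $u$ read the same system $\H_u^{\mathrm{out}}$. Call $u$ \textbf{branching} if it has at least two children. We say that $G$ \textbf{has a common source} if some node lies in the causal past of every branching node. This allows arbitrary communication between the events, and an independent choice of setting for each of them.

\begin{thm}
\label{hbnthm}
If $G$ has a common source, then the distributions of hidden quantum Bayesian networks on $G$ and the quantum correlations on $G$ have the same closure.
\end{thm}

\begin{proof}
Start with a quantum correlation. The state on any edge, averaged over outcomes, has arbitrarily small weight outside a suitable finite-dimensional subspace. Insert a channel that tests for this subspace and resets the system to a vector in it on failure. This changes the distribution arbitrarily little. Doing so for one edge after another gives a finite-dimensional model. That model is a hidden quantum Bayesian network: take $\H_v^{\mathrm{in}}$ and $\H_v^{\mathrm{out}}$ to be the products of the incoming and outgoing edge spaces, and $\Phi_v$ to be the inclusion.

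Conversely, start with a network. We first write it as a sequence of operations on $\bigotimes_v\H_v^{\mathrm{out}}$. Let $\Cc_v$ be the algebra generated by the range of $\Phi_v$. The matrix $(\Phi_v(\kb ij))_{ij}$ is positive, and the entries $c_{ki}$ of its square root lie in $\Cc_v$. The Kraus operators $\sum_ic_{ki}\otimes\ket i$ define a channel $\mathcal R_v$ which adjoins a system $\H_v^{\mathrm{in}}$. Its adjoint satisfies
\begin{equation}
\label{read}
\mathcal R_v^\dagger(Z\otimes b)=Z\,\Phi_v(b)\qquad\text{whenever $Z$ commutes with $\Cc_v$.}
\end{equation}
Begin in any state and visit the nodes in an order compatible with $G$. At $v$, apply $\mathcal R_v$, then $\mathcal I_v$, and overwrite the factor $\H_v^{\mathrm{out}}$ with the result.

We claim that the effect of a final segment $T$ of this sequence is the expression~\eqref{born}, with the sums and products restricted to $T$ and the trace taken only over the factors in $T$. Suppose this holds for $T$, and let $v$ be the preceding node. Pulling back through the overwriting and through $\mathcal I_v$ adds the factor $\mathcal I_v^{o[v]}(\kb{i_v}{j_v})$ and the trace over $\H_v^{\mathrm{out}}$. The resulting operators commute with $\Cc_v$, since $\Cc_v$ commutes with the other $\Cc_w$ and acts trivially on the factors in $T\cup\{v\}$. So~\eqref{read} supplies the factor $\Phi_v(\kb{j_v}{i_v})$. By induction, the sequence has distribution~\eqref{born}.

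A non-branching node can send its output directly to its child, if it has one. It remains to localize $\H=\bigotimes_{u\text{ branching}}\H_u^{\mathrm{out}}$. Expand the elements of $\Cc_v$ in matrix units on the outputs of the non-branching parents of $v$, and let $\Cc_v^0\subseteq\B(\H)$ be generated by the coefficients. Distinct nodes have no non-branching parent in common. Comparing coefficients therefore shows that the $\Cc_v^0$ commute with each other.

Introduce a ``writer'' with algebra $\B(\H_u^{\mathrm{out}})$ for each branching node $u$, and a ``reader'' with algebra $\Cc_v^0$ for each node $v$ with a branching parent. Join writer $u$ to reader $v$ if $u\to v$. This is a commutation structure, so it has an $\eps$-localization. The common source prepares the encoded initial state and relays each $\K_{u\to v}$ to $u$. Every node performs its reading operation on the incoming systems, applies its instrument, performs its writing operation on the outgoing systems, and sends these on. Remark~\ref{use} finishes the proof.
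\end{proof}

\begin{prop}
\label{counter}
On the graph with edges $s\to a,b,c$ and $y\to b,c$ and $x\to a$, there is a hidden quantum Bayesian network whose distribution is not a limit of quantum correlations.
\end{prop}

\begin{proof}
We use a correlation and a monogamy argument of Centeno and Wolfe~\cite[Sec.~III]{CW}. Let $x$ and $y$ emit uniform bits, which are also their outcomes, and let $s$ emit a Bell pair. The node $a$ measures the first qubit with setting $o[x]$. Let $\Phi_b=\Phi_c$ describe the projective measurement of the second qubit with setting $o[y]$. The range of this map is commutative, so this is a valid network. With the CHSH measurements and outcomes $\pm1$,
\[
\langle a_0b_0\rangle+\langle a_1b_0\rangle+\langle a_0c_1\rangle-\langle a_1c_1\rangle=2\sqrt2 ,
\]
where subscripts denote settings.

In a model with systems on the edges, give $b$ its part of the state that $y$ emits for setting $0$. Independently, give $c$ its part of the state for setting $1$. This preserves the four correlators, and the joint distribution of $(b_0,c_1)$ does not depend on $o[x]$. The sum is therefore at most $\langle|b_0+c_1|+|b_0-c_1|\rangle=2$.
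\end{proof}

\section{Exact implementation in infinite dimension}
\label{secexact}

Let $J$ be a unitary on a finite-dimensional space $A\otimes B$. Its two input algebras commute, and so do its two output algebras. This is a commutation structure on a square. The corresponding operational question is whether the event $m$ in Figure~\ref{diamond} can be removed.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth',thick,scale=.85,
  place/.style={circle,thick,draw=blue!75,fill=blue!15,minimum size=7mm}]
\node[place] (s) at (0,0) {$s$};
\node[place] (a) at (-1.5,1.2) {$a$};
\node[place] (b) at (1.5,1.2) {$b$};
\node[place] (m) at (0,2.4) {$m$};
\node[place] (c) at (-1.5,3.6) {$c$};
\node[place] (d) at (1.5,3.6) {$d$};
\draw[->] (s)--(a); \draw[->] (s)--(b); \draw[->] (a)--(m);
\draw[->] (b)--(m); \draw[->] (m)--(c); \draw[->] (m)--(d);
\node[place] (s2) at (7,0) {$s$};
\node[place] (a2) at (5.5,1.2) {$a$};
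\node[place] (b2) at (8.5,1.2) {$b$};
\node[place] (c2) at (5.5,3.6) {$c$};
\node[place] (d2) at (8.5,3.6) {$d$};
\draw[->] (s2)--(a2); \draw[->] (s2)--(b2); \draw[->] (a2)--(c2);
\draw[->] (a2)--(d2); \draw[->] (b2)--(c2); \draw[->] (b2)--(d2);
\end{tikzpicture}
\caption{On the left, the systems from $a$ and $b$ interact at $m$. On the right, the same channel is to be implemented without that event.}
\label{diamond}
\end{figure}

We call the senders Alice and Bob, and the receivers Carol and Dave.

\begin{defn}
A \textbf{protocol} consists of a unit vector $\eta\in S_a\otimes S_b$, isometries
\[
V_a:A\otimes S_a\to\K_{ac}\otimes\K_{ad},\qquad V_b:B\otimes S_b\to\K_{bc}\otimes\K_{bd},
\]
and channels from $\K_{ac}\otimes\K_{bc}$ to $A$ and from $\K_{ad}\otimes\K_{bd}$ to $B$. The \textbf{error} $\err(\Pi)$ of a protocol $\Pi$ is the diamond norm distance of the composite channel from conjugation by $J$.
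\end{defn}

The six spaces $S_a,S_b,\K_{ac},\K_{ad},\K_{bc},\K_{bd}$ are its \textbf{edge spaces}. A sender \textbf{announces} a measurement outcome by writing it onto both outgoing edges, which is an isometry.

\begin{thm}
\label{exact}
Every unitary $J$ on a finite-dimensional space $A\otimes B$ has a protocol with error zero and separable edge spaces.
\end{thm}

Fritz showed that correlations depend only on the partial order of the events~\cite[Sec.~5]{Fritz}. We obtain an exact simplification of the graph which changes this order.

\begin{cor}
Let $m$ be a node of $G$ with a trivial outcome, exactly two parents $a,b$ and exactly two children $c,d$, where $\pst{a}\cap\pst{b}\neq\emptyset$. Form $G'$ by deleting $m$ and joining $a,b$ to $c,d$. Every quantum correlation on $G$ with finite-dimensional spaces on the four edges at $m$ is a quantum correlation on $G'$.
\end{cor}

\begin{proof}
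Dilate the channel at $m$ to a bipartite unitary, with ancillas added at $a,b$ and discarded at $c,d$. Apply Theorem~\ref{exact}, and prepare $\eta$ at a node of $\pst{a}\cap\pst{b}$.
\end{proof}

Like Vaidman~\cite{Vaidman}, we follow each failed attempt by another one. The obstacle is that entanglement for all attempts seems to be needed in advance. We arrange that failure is possible only on a small component of the shared state, and supply the next attempt only on such components. The components must remain coherent, so the main task is to erase every trace of whether the supply was there.

\subsection*{Making failure rare.}

First, $J$ can be put into controlled form. Let Bob and Alice hold copies $B_1$ and $B_2$ of $B$, respectively, in a maximally entangled state $\omega$. Let $(P_y)_{y\in Y}$ be the Weyl operators on $B$. The teleportation identity gives a unitary $\Omega:B\otimes B_1\to\C^Y$ with
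\[
\Omega(\phi\otimes\omega)=|Y|^{-1/2}\sum_y\ket y\otimes P_y\phi .
\]
Consequently,
\begin{equation}
\label{control}
\Omega^{-1}\Big(\sum_y\kb yy\otimes P_yJP_y^\dagger\Big)\Omega\,(\psi\otimes\omega)=J\psi\otimes\omega ,
\end{equation}
where the operators in the bracket act on $\C^Y\otimes A\otimes B_2$. Bob can apply $\Omega$ and Dave can apply $\Omega^{-1}$. What is left is a unitary on a system of Alice, controlled by a system of Bob.

The next lemma is a version for compact groups of a protocol of Yu, Griffiths and Cohen~\cite{YGC}. It is also closely related to probabilistic storage of unitaries~\cite{SBZ}.

\begin{lem}
\label{window}
Let $X$ be finite-dimensional and $p>0$. A unitary $\sum_y\kb yy\otimes g_y$, with $\C^Y$ passing from Bob to Dave and $X$ from Alice to Carol, is implemented exactly by a finite-dimensional procedure with the following properties.
\begin{enumerate}
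\item Alice announces that she is \textbf{far}, \textbf{near} or \textbf{active}. For every input, she is far with probability at least $1-p$.
\item The shared state contains a flag bit $f_a$, with one copy for each sender. Both copies are sent untouched to Carol. If Alice is far, then $f_a=0$, and if she is active, then $f_a=1$.
\item The procedure is a protocol, except for one step in transit. If Alice is active, then $\sum_y\kb yy\otimes T_{g_y}$ is applied to $\C^Y$ and to a register passing from her to Carol. Here $T$ is a unitary representation of the unitary group $U(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_l\subseteq L^2(U(X))$ consist of the polynomials of degree at most $l$ in the matrix entries and their conjugates. Let $E_l$ be the projection onto $F_l\ominus F_{l-1}$, where $F_{-1}=0$. We refer to $l$ as the degree. The $E_l$ commute with complex conjugation and with the translations $(T_g\phi)(q)=\phi(qg)$. If $\mu$ is multiplication by a matrix entry, then $\mu$ and $\mu^\dagger$ map $F_l$ into $F_{l+1}$, so that
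\begin{equation}
\label{band}
E_k\,\mu\,E_l=0\qquad\text{unless } |k-l|\leq1 .
\end{equation}
Since $\dim F_l$ grows at most polynomially, there is $L\geq4$ with $\dim F_{L-4}\geq(1-p)\dim F_L$.

The senders share $\xi=(\dim F_L)^{-1/2}\sum_\alpha\phi_\alpha\otimes\bar\phi_\alpha$, where $(\phi_\alpha)$ is an orthonormal basis of $F_L$. This vector is invariant under $T_g\otimes T_g$. To $X$ and her half of $\xi$, Alice applies the unitary $M$ given by $M(\chi\otimes\phi)(q)=\phi(q)\,q\chi$. She then measures and announces the degree $k$ of her half. Put $N_k\chi=E_kM(\chi\otimes\xi)$. From $T_gM=M(g\otimes T_g)$ we get
\begin{equation}
\label{cov}
(T_g\otimes T_g)N_k=N_k\,g\qquad\text{for all } g\in U(X).
\end{equation}
Bob applies $T_{g_y}$ to his half, controlled on $y$. His half and $X$ go to Carol.

If $k<L$, Alice sends her half to Dave, who applies $T_{g_y}$ to it, controlled on $y$. By~\eqref{cov}, the input $\ket y\otimes\chi$ has become $\ket y\otimes N_kg_y\chi$. As an integral kernel, $\xi$ is proportional to the projection $E_{\leq L}$ onto $F_L$. By~\eqref{band}, $E_k\mu E_{\leq L}=E_k\mu$. The kernel of $E_k\mu$ is the kernel $\kappa_k$ of $E_k$ multiplied by the matrix entry in its second variable. Thus $N_k\chi$ is a fixed multiple of $M'(\chi\otimes\kappa_k)$, where $M'$ is $M$ acting on $X$ and on \textit{Bob's} half. Carol inverts $M'$ and obtains $g_y\chi$. The remaining state does not depend on $y$ or $\chi$.

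If $k\geq L$, Alice is active. She sends her half to Carol, and $T_{g_y}$ is applied to it in transit. Carol now holds all of $N_kg_y\chi$. By~\eqref{cov} and Schur's lemma, $N_k$ is a multiple of an isometry, so she can again recover $g_y\chi$.

Call Alice far if $k\leq L-3$ and near if $k\in\{L-2,L-1\}$. The source coherently sets $f_a=1$ exactly when Bob's half has degree at least $L-1$. Bob's operation preserves this degree, so Carol can erase both copies of $f_a$ before decoding. Property (b) follows from~\eqref{band}. If Alice is not far, then Bob's half has degree at least $L-3$, which has probability at most $p$. All function registers that are transmitted lie in $F_{L+1}$.
\end{proof}

\begin{defn}
A \textbf{$p$-assisted protocol} is a finite-dimensional protocol with the following modifications.
\begin{enumerate}
\item Each sender announces a status: far, near or active. For every input, each is far with probability at least $1-p$.
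\item The shared state contains two flag bits $f_a$ and $f_b$, with a copy of each for each sender. The copies of $f_a$ go untouched to Carol, and those of $f_b$ to Dave. A sender's flag is $0$ if that sender is far, and $1$ if that sender is active.
\item An active Alice sends a distinguished register $A'$ to Carol, and an active Bob sends a distinguished register $B'$ to Dave. If both are active, a fixed unitary $J'$ is applied to $A'\otimes B'$ in transit.
\end{enumerate}
\end{defn}

\begin{prop}
\label{assisted}
For every $p>0$, every $J$ has a $p$-assisted protocol with error zero.
\end{prop}

\begin{proof}
Apply~\eqref{control} and Lemma~\ref{window}. It remains to implement a bipartite unitary $J_1$ if Alice is active, and the identity otherwise.

Apply~\eqref{control} to $J_1$ with the two sides exchanged. An active Alice obtains a control $w$, and Bob holds the target of the corresponding unitaries $g'_w$. If Alice is not active, she leaves her half of the new entangled pair unused and sets the control to an extra value $*$ with $g'_*=1$. Bob does the same thing in both cases, and Carol knows which case occurred. Now apply Lemma~\ref{window} to this controlled unitary, again with the sides exchanged. This provides Bob's status and the flag $f_b$. The operation that remains in transit is $\sum_w\kb ww\otimes T_{g'_w}$. It is needed only if Bob is active, and it is the identity unless Alice is active too.
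\end{proof}

\subsection*{Supplying entanglement rarely.}

We need to measure how much of the edge spaces a protocol uses. For a finite-dimensional protocol $\Pi$, let the \textbf{tail} $t_\Pi(D)$ be the least $t$ with the following property: each edge space has a subspace of dimension at most $D$ outside of which its state has weight at most $t$, for every input.

Given $J'$ as above, let $J^+$ be its extension by the identity to $(A'\oplus\C)\otimes(B'\oplus\C)$. We call the two added basis vectors \textbf{idle} inputs.

\begin{prop}
\label{lazy}
Fix a $p$-assisted protocol for $J$ with error zero. There is a constant $C$ such that every finite-dimensional protocol $\Pi'$ for $J^+$ gives a finite-dimensional protocol $\Pi$ for $J$ with
\[
\err(\Pi)\leq2p\,\err(\Pi'),\qquad t_\Pi\big(C(D+1)^3\big)\leq6p\,t_{\Pi'}(D)\quad\text{for all } D\geq0 .
\]
\end{prop}

\begin{proof}
Let $\eta$ be the shared state of $\Pi'$. Registers for the systems of $\Pi'$ get one extra basis vector, meaning ``empty''. Each sender has two such registers for halves of $\eta$, called slots $1$ and $2$. Controlled on the flags, the source puts a copy of $\eta$ into the pair of slots $1$ if $f_a=1$, and a copy into the pair of slots $2$ if $f_b=1$.

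The senders run their parts of the assisted protocol and then do the following. Every dependence on a flag is a coherent control.
\begin{enumerate}
\item If Alice is near and $f_a=0$, she prepares $\eta$ herself. She puts her half into her slot $1$ and sends the other half to Carol in a spare register. Likewise, if Bob is near and $f_b=0$, he prepares $\eta$, puts his half into his slot $2$, and sends the other half to Dave in a spare register.
\item If Bob is active and $f_a=1$, he swaps his two slots.
\item If Bob is active, Alice is near and $f_a=1$, then Alice's two slots are swapped as well.
\item An active Alice applies her isometry from $\Pi'$ to $A'$ and her slot $1$. An active Bob applies his to $B'$ and his slot $2$. The outputs are sent as in $\Pi'$.
\item Alice sends her unused slots to Dave, and Bob sends his to Carol.
\end{enumerate}

Step (c) depends on the status of both senders, but it can be done exactly with two Bell pairs. If Alice is near, she coherently records the eigenvalue $(-1)^\sigma$ of the swap of her slots in a fresh qubit $\sigma$. Otherwise she sets $\sigma=0$. She teleports $\sigma$ and her copy of $f_a$ to Bob, announcing the outcomes. If Bob is active, he applies a controlled-$Z$ gate to these qubits. He forwards $f_a$ to Carol and $\sigma$ to Dave. The gate conjugates Pauli operators to products of Pauli operators, so the receivers can correct the teleportation errors separately. If Alice is near, Dave holds both of her slots and erases $\sigma$. The net effect is the phase $(-1)^{\sigma f_a}$ when Bob is active, which is step (c).

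Next, if Alice is near and $f_a=0$, Carol moves the content of her spare register into Bob's empty slot $1$. If Bob is near and $f_b=0$, Dave moves the content of his spare register into Alice's empty slot $2$.

We claim that, for each pair of announced statuses, the combined effect of these steps does not depend on the flags. Leave out the two swaps for a moment. Then the pair of slots $1$ contains $\eta$ exactly when Alice is not far, regardless of who prepared it, and similarly for slots $2$ and Bob. The spare registers end up empty. There are now three cases.
\begin{itemize}
\item Bob is not active. No swap occurs. If Alice is active, the other half of the copy that she uses is with Carol.
\item Bob is active and Alice is not. If $f_a=0$, no swap occurs. If $f_a=1$, then Alice is near and both swaps occur; together they leave $\eta\otimes\eta$ invariant. Either way, the other half of the copy that Bob uses is with Dave, in Alice's slot $2$.
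\item Both are active. Then $f_a=f_b=1$, and only Bob swaps. So both senders use the same copy of $\eta$.
\end{itemize}
This proves the claim. In particular, discarding the unused copies does not disturb the flags.

If both senders are active, the receivers apply the channels of $\Pi'$. If only Alice is active, Carol holds Bob's half of $\eta$. She applies Bob's isometry to it with the idle input, and then applies her own channel from $\Pi'$. Dave does the corresponding thing if only Bob is active. An idle output is replaced by any fixed state. Finally, the receivers decode as in the assisted protocol.

The resulting channel is that of the assisted protocol, with $J'$ or the identity on the distinguished registers replaced by a channel within $\err(\Pi')$ of it. This happens only if some sender is active, which has probability at most $2p$. The error bound follows.

Each edge space of $\Pi$ is the product of a space of dimension at most $C$, independent of $\Pi'$, and at most three registers for systems of $\Pi'$. In each of these registers, take the span of the empty vector and the subspace given by $t_{\Pi'}(D)$. The same subspace is used for both slots of a sender, so recording $\sigma$ does not change the weight outside their product. All these registers are empty if both senders are far. Conditional on the statuses and flags, each nonempty one is in a state which the corresponding edge of $\Pi'$ has for some input. The union bound gives the tail estimate $3\cdot2p\cdot t_{\Pi'}(D)$.
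\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Take $p=1/12$. Starting from $J_0=J$, choose an assisted protocol for $J_k$ by Proposition~\ref{assisted}, and put $J_{k+1}=J_k^+$. For each $T$, take any finite-dimensional protocol for $J_T$ and apply Proposition~\ref{lazy} $T$ times. This gives a protocol $\Pi_T$ for $J$ with $\err(\Pi_T)\leq2\cdot6^{-T}$.

Let $k\leq T$. The intermediate protocol for $J_k$ trivially has $t(0)\leq1$. The last $k$ applications of Proposition~\ref{lazy} therefore give
\[
t_{\Pi_T}(D_k)\leq2^{-k},
\]
with a number $D_k$ that does not depend on $T$. By Lemma~\ref{compact}, these protocols have a limit with error zero and separable edge spaces.
\end{proof}

\begin{rem}
By~\cite[Thm.~5.1]{FGMS}, the gate $\mathrm{diag}(1,1,1,e^{i\theta})$ has no finite-dimensional protocol with error zero if $e^{i\theta}$ is transcendental. For these gates, infinite dimension is thus both necessary and sufficient.
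\end{rem}

\appendix

\section{Operator-theoretic technicalities}
\label{app}

\begin{lem}
\label{finite}
Given a commutation structure, let $W:\H\to\bigotimes_e\K_e$ be an isometry, and let $U_i$ be strongly continuous unitary representations of the groups $G_i$ on $\bigotimes_{e\ni i}\K_e$. Suppose that $\|U_i(g)W-Wg\|\leq\gamma$ for all $i$ and $g\in G_i$, where $\gamma>0$. Then there is a finite-dimensional $\sqrt{8\gamma}$-localization.
\end{lem}

\begin{proof}
The average $W_i=\int_{G_i}U_i(g)Wg^{-1}\,dg$ satisfies $U_i(g)W_i=W_ig$ and $\|W_i-W\|\leq\gamma$. The irreducible representations of $\A_i$ restrict to irreducible representations of $G_i$. Let $p_i$ project onto the sum of the corresponding isotypic components of $U_i$. On the range of $p_i$, which contains the range of $W_i$, the representation $U_i$ extends linearly to a $*$-representation $\rho_i$ of $\A_i$.

With any state $\nu_i$ on $\A_i$, put $\Lambda_i(a)=\rho_i(a)+\nu_i(a)(1-p_i)$. This map is unital and completely positive, and acts on the edges at $i$. Since $\Lambda_i(a)W_i=W_ia$, we have $\|\Lambda_i(a)W-Wa\|\leq2\gamma\|a\|$.

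As $\H$ is finite-dimensional, there are finite-dimensional subspaces $\K'_e\subseteq\K_e$ and an isometry $W'$ into $\bigotimes_e\K'_e$ with $\|W'-W\|\leq\gamma$. The compression $\Lambda'_i$ of $\Lambda_i$ to $\K'_{[i]}=\bigotimes_{e\ni i}\K'_e$ then satisfies
\[
\|W'^\dagger\Lambda'_i(a)W'-a\|\leq4\gamma\|a\| .
\]
Take the direct sum of $\dim\K'_{[i]}$ copies of a finite-dimensional Stinespring dilation of $\Lambda'_i$. This gives a unital $*$-representation $\pi_i$ on some $\K'_{[i]}\otimes\C^{m_i}$ whose compression to $\K'_{[i]}\otimes\ket0$ is $\Lambda'_i$. Absorb $\C^{m_i}$ into an edge at $i$, and put $W''=W'\otimes\ket{0\cdots0}$. For $g\in G_i$ and a unit vector $\psi$,
\[
\|\pi_i(g)W''\psi-W''g\psi\|^2=2-2\,\mathrm{Re}\,\langle g\psi,W'^\dagger\Lambda'_i(g)W'\psi\rangle\leq8\gamma .
\]
Every contraction in $\A_i$ is the average of two unitaries, so the claim follows.
\end{proof}

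\begin{lem}
\label{compact}
Let $\Pi_T$ be finite-dimensional protocols for $J$ with $\err(\Pi_T)\to0$. Suppose that there are numbers $D_k$ with $t_{\Pi_T}(D_k)\leq2^{-k}$ whenever $k\leq T$. Then $J$ has a protocol with error zero and separable edge spaces.
\end{lem}

\begin{proof}
Embed each edge space of $\Pi_T$ into $\ell^2$ so that, for all $k\leq T$, its $k$-th distinguished subspace lies in the span of the first $D_1+\dots+D_k$ basis vectors. Extend $V_{a,T}$ and $V_{b,T}$ by zero, and extend the receivers' channels by a fixed output. Consider the isometries
\[
M_T\psi=(V_{a,T}\otimes V_{b,T})(\psi\otimes\eta_T).
\]
The tail bounds make the sequences $\eta_T$ and $M_T$ relatively compact in norm. We pass to a subsequence on which they converge to a unit vector $\eta$ and an isometry $M$.

We may also assume that $V_{a,T}$ and $V_{b,T}$ converge weakly to contractions $V_a$ and $V_b$. Likewise, the adjoints of the receivers' channels converge pointwise weakly to unital completely positive maps $\Lambda_c$ and $\Lambda_d$ on $\B(A)$ and $\B(B)$. These are again adjoints of channels, because $A$ and $B$ are finite-dimensional.

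The tensor product of two bounded weakly convergent sequences of operators converges weakly to the tensor product of the limits, as one sees on product vectors. Together with the norm convergence of $\eta_T$ and $M_T$, this gives
\[
M\psi=(V_a\otimes V_b)(\psi\otimes\eta),\qquad M^\dagger\big(\Lambda_c(\alpha)\otimes\Lambda_d(\beta)\big)M=J^\dagger(\alpha\otimes\beta)J
\]
for all $\alpha\in\B(A)$ and $\beta\in\B(B)$. Let $S_a$ and $S_b$ be the supports of the two marginals of $\eta$. Since $M$ is an isometry, the contractions $V_a$ and $V_b$ are isometric on $A\otimes S_a$ and $B\otimes S_b$. So we have a protocol, and the second equation says that its error is zero.
\end{proof}

\end{document}
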